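\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Optimal Size of Coresets for Regularized Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a logarithmic factor, how large a coreset for $\|Ax-b\|_p^p+\lambda\|x\|_p^p$ has to be, for every matrix $A\in\R^{n\times d}$, every $\lambda\ge0$ and every $1\le p<\infty$. The answer is the value $D$ of a convex program, which for $p=2$ is the statistical dimension. At fixed accuracy, some response $b$ forces every coreset to have $\Omega(D)$ rows, while for every $b$ importance sampling succeeds with $O(D\log D)$ rows if $p>1$ and with $O(D\log d)$ rows if $p=1$. Chhaya, Dasgupta and Shit obtained coresets whose size is $d$ times a bound on the total sensitivity. The principal new case is $1\le p<2$, where neither the rank, nor the total sensitivity, nor the Lewis weights give the right size. Our power of the accuracy parameter is optimal, and the factor $\log d$ at $p=1$ is necessary. We also give nearly matching bounds for the modified lasso and extend the upper bound to several responses.
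\end{abstract}

\section{Introduction}
A coreset replaces a large dataset by a few weighted data points on which every candidate solution has nearly its true cost. For unregularized regression the necessary number of points is at least the rank of the data. A regularizer is known exactly and can absorb part of the sampling error, so fewer points may be enough. For ridge regression the saving is measured by the statistical dimension $\sum_j\sigma_j^2/(\sigma_j^2+\lambda)$, where the $\sigma_j$ are the nonzero singular values of the data matrix \cite{ACW}.

Chhaya, Dasgupta and Shit \cite{CDS} took up the question for other norms. For the objective
\begin{equation}\label{eq:obj}
F_b(x)=\|Ax-b\|_p^p+\lambda\|x\|_p^p
\end{equation}
their main theorem gives an $\eps$-coreset of size
\begin{equation}\label{eq:cds}
O\Big(\frac{S_0\,d\log(1/\eps)}{\eps^2}\Big),\qquad
S_0=1+\frac{(\alpha\beta)^p}{1+\lambda/\|[A\ b]\|_{(p)}^p}.
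\end{equation}
Here $S_0$ is their bound on the total sensitivity, and $\alpha,\beta$ are the parameters of a well-conditioned basis of $[A\ b]$. This bound decreases with $\lambda$, but it contains the full dimension as a factor and has no matching lower bound.

We identify the quantity that governs the size. It is an $\ell_p$ statistical dimension $D=\sd_{p,\lambda}(A)$, given by a convex program (Definition~\ref{def:sd}). Let $m^*$ be the least integer such that \eqref{eq:obj} has an $\eps$-coreset with at most $m^*$ rows for every $b$. For \emph{every} $A$ and $\lambda$, and $0<\eps\le1/2$, we prove
\begin{equation}\label{eq:main}
\Big(\frac{1-\eps}{1+\eps}\Big)^2D\ \le\ m^*\ \le\ C_p\,\frac{D+1}{\eps^2}\,\Lambda(D+1),
\end{equation}
where
\begin{equation}\label{eq:Lambda}
\Lambda(T)=\begin{cases}
\log(2d), & p=1,\\
\log(1/\eps)\log(T/\eps), & 1<p\le2,\\
\min\{\eps^{2-p},d^{1-2/p}\}\log(T/\eps), & p>2.
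\end{cases}
\end{equation}
The lower bound applies to all weighted subsets, however they are found. Thus at fixed accuracy no bound stated in terms of $A$ and $\lambda$ can improve on \eqref{eq:main} by more than one logarithm, on any matrix.

\subsection{Our Contributions}
\begin{itemize}
\item We prove the lower bound in \eqref{eq:main} (Theorem~\ref{th:lower}). The proof turns the existence of small coresets into a feasible point of the convex program.
\item We prove the upper bound in \eqref{eq:main} by independent sampling (Theorem~\ref{th:upper}). For $p>1$ the size is bounded independently of $n$ and $d$. The new range is $1\le p<2$; Section~\ref{sec:related} explains what was known for $p\ge2$.
\item We show that for $p<2$ the number $D$ is at most $d$, at most the sum of the regularized Lewis weights, and at most $\max\{S,S^{2/p}\}$, where $S$ is the total sensitivity. It can be polynomially smaller than all three at once. Even in the worst case, the factor $d$ in \eqref{eq:cds} drops to $d^{1-p/2}$ for $p\le2$ and to $d^{1-2/p}$ for $p>2$, up to a logarithm.
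\item For the modified lasso of \cite{CDS} we show that the right size, up to logarithms, is its total sensitivity. This can be smaller by a factor of order $d$ than the ridge statistical dimension used in \cite{CDS}.
\item We show that the power $\eps^{-\max\{2,p\}}$ and the factor $\log d$ at $p=1$ cannot be improved in general.
\end{itemize}

\subsection{Organization of the Paper}
Section~\ref{sec:related} reviews earlier results and the techniques we borrow. Section~\ref{sec:prelim} sets up sampling and defines $D$. The lower bound is proved in Section~\ref{sec:lower}. Section~\ref{sec:lasso} proves a general sampling theorem and applies it to the modified lasso, and Section~\ref{sec:lp} proves the upper bound for \eqref{eq:obj}. Section~\ref{sec:examples} contains examples and Section~\ref{sec:conclusion} open questions.

\section{Related Work}\label{sec:related}
The sensitivity framework \cite{LS,FL} bounds the size of a coreset by a total sensitivity times a dimension, and \eqref{eq:cds} has this form. Without regularization, Lewis weights give $d^{\max\{1,p/2\}}$ rows at fixed accuracy, up to logarithms \cite{BLM,Tal,CP}. For $1\le p\le2$ it is now known that $O(d\log d)$ independent samples suffice \cite{DKa} and that coresets of size $O(d)$ exist; see Batson, Spielman and Srivastava \cite{BSS}, Reis and Rothvoss \cite{RR}, and Dai and Kosov \cite{DKb}. These coresets remain valid for \eqref{eq:obj}, but they gain nothing from $\lambda$. For unregularized problems with $p<2$, Woodruff and Yasuda \cite{WYa} showed that sensitivity sampling succeeds with about $S^{2/p}/\eps^2$ rows, and Munteanu and Omlor \cite{MO} improved the method by adding leverage scores.

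For $p=2$ an upper bound in terms of the statistical dimension is due to Avron, Clarkson and Woodruff \cite{ACW}. For $p>2$, bounds nearly linear in the total sensitivity appear in approximation theory, as discretization theorems under a Nikolskii inequality. Kosov \cite{Kos} proved such a bound, and Dai, Kosov and Murasko \cite{DKM} reduced the overhead to one logarithm, for general $p$-convex norms. We therefore do not claim the case $p\ge2$ of our upper bound, at fixed accuracy, as new. We include a proof because it starts the induction that handles $1<p<2$.

Chhaya et al.\ \cite{CDS} also showed that regularization does not help, in the worst case over $b$, when the loss and the penalty have different degrees of homogeneity. We accordingly consider equal degrees. Zou et al.\ \cite{ZHWF} study sensitivity sampling for the ordinary lasso. Alishahi et al.\ \cite{AMOP} give dimension-free bounds for regularized Lipschitz classification losses, which are tight in the worst case over the data. We know of no earlier result for $p<2$ that matches upper and lower bounds for \eqref{eq:obj} on each matrix.

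Our upper bound encodes a query by the mistakes of a $p$-norm perceptron \cite{GLS}, as Zhang \cite{Zha} did to bound covering numbers. Charging the mistakes at all scales to a single potential is due to Burstein, Iosevich and Krause \cite{BIK}. Our upper bound for the modified lasso is a counterpart, for general matrices, of their restricted isometry theorem. Refining a coordinate only until it is known to relative accuracy appears in \cite{HR,BIK}. For $1<p<2$ we add step sizes adapted to each row, proximal terms of the kind used in online learning \cite{MS}, and an induction on the exponent. For $p=1$ we use the contraction argument of \cite{Tal,CP}. Lemma~\ref{lem:ext} is a change of density argument in the style of Maurey \cite{Mau}.

\section{Notations and Preliminaries}\label{sec:prelim}
The rows of matrices $A,Z,Y$ are $a_i,z_i,y_l$, and the letter $c$ always indexes columns. We write $\|Z\|_{(r)}$ for the operator norm from $\ell_r$ to $\ell_r$ and $Z\circ Z$ for the entrywise square. Powers of vectors are entrywise. The letter $C$ denotes a constant that depends only on $p$ and may change from line to line. Throughout, $0<\eps\le1/2$ and $1/p+1/q=1$. For $p<2$ we put
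\[
r=\frac{p}{2-p},\qquad\text{so that}\qquad \frac1r=\frac2p-1=1-\frac2q .
\]
In particular the exponent conjugate to $r$ is $q/2$. Finally,
\[
M=\begin{bmatrix}A\\ \lambda^{1/p}I_d\end{bmatrix}\in\R^{(n+d)\times d}.
\]

\subsection{Coresets}
Let $\|\cdot\|_\diamond$ be a norm on $\R^d$, and consider more generally $F_b(x)=\|Ax-b\|_p^p+\lambda\|x\|_\diamond^p$. A vector $w\in\R^n_{\ge0}$ is an \emph{$\eps$-coreset} if
\[
\Big|\sum_i(w_i-1)\,|\ip{a_i}{x}-b_i|^p\Big|\le\eps F_b(x)\qquad\text{for all }x\in\R^d.
\]
Its size is its number of nonzero entries. The sensitivities are $s_i=\sup_x|\ip{a_i}{x}|^p/F_0(x)$, and $S=\sum_is_i$. We use the convention $0/0=0$.

Give $\R^n\times\R^d$ the norm $\|(u',u'')\|=(\|u'\|_p^p+\|u''\|_\diamond^p)^{1/p}$, so that $F_b(x)=\|Mx-(b,0)\|^p$. By the Hahn--Banach theorem,
\begin{equation}\label{eq:HB}
s_i=\min\{\|z\|_*^p:\ M^Tz=a_i\}.
\end{equation}

To \emph{sample $m$ rows with scores $\tau\in\R^n_{\ge0}$}, put $T=\sum_i\tau_i$ and $k=m/T$. Draw $i_1,\dots,i_m$ independently with probabilities $\tau_i/T$, and add $1/(k\tau_i)$ to $w_i$ each time $i$ is drawn. Let $Z$ be a matrix with $n$ rows such that $z_i=0$ whenever $\tau_i=0$. Its sampled matrix $Y$ has rows $y_l=(k\tau_{i_l})^{-1/p}z_{i_l}$. For a bounded set $K$ on which $\|Zu\|_p\le1$, define
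\[
\Delta=\sup_{u\in K}\big|\|Yu\|_p^p-\|Zu\|_p^p\big|,\qquad
\mathcal R=\E_\sigma\sup_{u\in K}\Big|\sum_l\sigma_l|\ip{y_l}{u}|^p\Big|,
\]
where the $\sigma_l$ are independent random signs. Symmetrization \cite{LT} gives $\E\Delta\le2\E\mathcal R$. If $|\ip{y_l}{u}|^p\le1/k$ on $K$ for every sample, then $\|Yu\|_p^p$ has variance at most $1/k$. Talagrand's concentration inequality, in the form of \cite{Bou}, then gives with probability at least $1-\delta$
\begin{equation}\label{eq:conc}
\Delta\le2\E\Delta+C\sqrt{\log(1/\delta)/k}+C\log(1/\delta)/k .
\end{equation}

The response costs one additional column. Let $x^*$ minimize $F_b$ and put $f=(Ax^*-b)/F_b(x^*)^{1/p}$, so that $\|f\|_p\le1$.

\begin{lemma}\label{lem:red}
Let $ZM=A$ and $Z'=[Z\ f]$. Let $K$ consist of the pairs $(u,u_0)$ with $u\in\operatorname{range}M$, $\|u\|+|u_0|\le1$ and $\|Z'(u,u_0)\|_p\le1$. If $\Delta$ is the sampling error for $Z'$ and $K$, then $w$ is a $3^p\Delta$-coreset.
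\end{lemma}
\begin{proof}
There is nothing to prove at points where $F_b(x)=0$. Otherwise put
\[
(u,u_0)=\frac{\big(M(x-x^*),\,F_b(x^*)^{1/p}\big)}{3F_b(x)^{1/p}} .
\]
The triangle inequality gives $\|u\|\le2/3$, and $|u_0|\le1/3$. Moreover $Z'(u,u_0)=(Ax-b)/(3F_b(x)^{1/p})$. So this point lies in $K$, and the claim follows from the definition of $\Delta$.
\end{proof}

\subsection{The $\ell_p$ Statistical Dimension}
In this subsection $\|\cdot\|_\diamond=\|\cdot\|_p$.

\begin{definition}\label{def:sd}
A vector $\tau\in\R^n_{\ge0}$ \emph{$p$-dominates} a matrix $Z$ with $n$ rows if
\begin{enumerate}
\item[(D1)] $\|z_i\|_q^p\le\tau_i$ for every $i$, and
\item[(D2)] in case $p<2$, also $\|\diag(\tau)^{-1}(Z\circ Z)\|_{(r)}\le1$.
\end{enumerate}
We call $\tau$ \emph{admissible} if it $p$-dominates some $Z$ with $ZM=A$, and set
\[
D=\sd_{p,\lambda}(A)=\min\Big\{\sum_i\tau_i:\ \tau\text{ is admissible}\Big\}.
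\]
\end{definition}

The function $z^2/\tau$ is jointly convex, and $\|\cdot\|_{(r)}$ is monotone on nonnegative matrices. So this is a convex program in $(Z,\tau)$, and domination persists when $\tau$ is increased. The minimum is attained by compactness.

\begin{proposition}\label{prop:compare}
\begin{enumerate}
\item[(a)] We have $D\ge S$, with equality if $p\ge2$. For $p=2$, $D$ is the statistical dimension.
\item[(b)] Let $p<2$, $ZM=A$ and $t=\sum_i\|z_i\|_q^p$. Then $\tau_i=\max\{1,t^{1/r}\}\|z_i\|_q^p$ is admissible. Hence $D\le\max\{t,t^{2/p}\}$ for $t=S$, and also for $t=\lambda^{-1}\sum_i\|a_i\|_q^p$ if $\lambda>0$.
\item[(c)] Let $p<2$, and let $\rho$ be the $\ell_p$ Lewis weights of $M$. Then $(\rho_1,\dots,\rho_n)$ is admissible. Hence $D\le\sum_{i\le n}\rho_i\le d$.
\end{enumerate}
\end{proposition}
\begin{proof}
Part (a) follows from \eqref{eq:HB} and, for $p=2$, from $s_i=a_i^T(A^TA+\lambda I)^+a_i$.

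For (b), let $\nu\ge0$ and $\|\nu\|_r\le1$. H\"older's inequality gives $\sum_cz_{ic}^2\nu_c\le\|z_i\|_q^2$. The vector $(\|z_i\|_q^{2-p})_i$ has $\ell_r$ norm $t^{1/r}$, and (D2) follows. The two values of $t$ come from \eqref{eq:HB} and from $Z=[0\ \ \lambda^{-1/p}A]$.

For (c), discard zero rows. The Lewis weights \cite{CP} are the positive numbers with $\rho_c=P_{cc}$, where $P$ is the orthogonal projection onto the range of $\diag(\rho)^{-1/(2r)}M$. Put $z_{ic}=(\rho_i/\rho_c)^{1/(2r)}P_{ic}$ for $i\le n$. Then $ZM=A$. We have $\sum_cP_{ic}^2=\rho_i$ and $P_{ic}^2\le\rho_i\rho_c$. For $p=1$ this gives $|z_{ic}|\le\rho_i$. For $p>1$ it gives
\[
\|z_i\|_q^q=\sum_c(\rho_i/\rho_c)^{q/2-1}|P_{ic}|^{q-2}P_{ic}^2\le\rho_i^{q-1}.
\]
In both cases (D1) holds. For $\nu\ge0$, Jensen's inequality gives (D2):
\[
\sum_i\Big(\sum_c\frac{P_{ic}^2}{\rho_i}\Big(\frac{\rho_i}{\rho_c}\Big)^{1/r}\nu_c\Big)^r
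\le\sum_{i,c}\frac{P_{ic}^2}{\rho_c}\nu_c^r\le\|\nu\|_r^r .\qedhere
\]
\end{proof}

For $p<2$, parts (b) and (c) give $D\le\max\{S,\min\{S^{2/p},d\}\}\le Sd^{1-p/2}$. The sensitivity estimate of \cite{CDS} gives $S\le S_0-1$. This proves the comparison with \eqref{eq:cds} stated in the introduction.

\section{A Lower Bound for Every Matrix}\label{sec:lower}
Put $\kappa=(1-\eps)/(1+\eps)$.

\begin{theorem}\label{th:lower}
Fix $A$, $\lambda\ge0$ and $1\le p<\infty$. Suppose that for every $b$ the function $\|Ax-b\|_p^p+\lambda\|x\|_\diamond^p$ has an $\eps$-coreset of size at most $m$. Then $m\ge\kappa S$. If $\|\cdot\|_\diamond=\|\cdot\|_p$ and $p<2$, then $m\ge\kappa^{2/p}D$.
\end{theorem}

We first combine the coresets for different responses into one random weighting that treats all rows alike. Zero rows of $A$ contribute to neither $S$ nor $D$. We take $b$ to vanish on them and delete them.

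\begin{lemma}\label{lem:mix}
Under the hypothesis of Theorem~\ref{th:lower} there is a random vector $w\ge0$, taking finitely many values, such that $\E w_i=\kappa$ for all $i$ and every value of $w$ satisfies
\begin{equation}\label{eq:pack}
|\operatorname{supp}w|\le m,\qquad \sum_iw_i|\ip{a_i}{x}|^p\le F_0(x)\quad\text{for all }x.
\end{equation}
\end{lemma}
\begin{proof}
The set $\mathcal P$ of vectors $w\ge0$ satisfying \eqref{eq:pack} is closed. It is bounded because $w_is_i\le1$. Let $\pi$ be a probability vector and let $w$ be a coreset for $b=\pi^{1/p}$. The query $x=0$ gives $\ip{w}{\pi}\ge1-\eps$. The queries $tx$ with $t\to\infty$ give $w/(1+\eps)\in\mathcal P$. Thus $\max_{w\in\mathcal P}\ip{w}{\pi}\ge\kappa$ for every $\pi$.

By the minimax theorem, some convex combination $\bar w$ of points of $\mathcal P$ has all its entries at least $\kappa$. Multiply the $i$th coordinate of each of these points by $\kappa/\bar w_i\le1$. This preserves \eqref{eq:pack}.
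\end{proof}

Each of these weightings defines a contraction on the range of $M$. A contraction from a subspace of $\ell_p$ into $\ell_p$ need not extend to a contraction on the whole space. The next lemma shows that it always has an extension whose entrywise square is a contraction of $\ell_r$.

\begin{lemma}\label{lem:ext}
Let $1\le p<2$ and suppose that $\|Bx\|_p\le\|Mx\|_p$ for all $x$. Then there is a matrix $Z$ with $ZM=B$ and $\|Z\circ Z\|_{(r)}\le1$. It can be chosen to vanish on the zero rows of $B$, and its rows satisfy $\|z_i\|_q\le1$.
\end{lemma}
\begin{proof}
For probability vectors $\mu$ and $\pi$ let
\[
Q(Z;\mu,\pi)=\sum_{i,c}z_{ic}^2\,\mu_i^{2/q}\pi_c^{1/r},
\]
with $\mu_i^0=1$ when $p=1$. By duality, $\max_{\mu,\pi}Q=\|Z\circ Z\|_{(r)}$. The function $Q$ is continuous and convex in $Z$. It is jointly concave in $(\mu,\pi)$ because $2/q+1/r=1$, and $(\mu,\pi)$ ranges over a compact convex set. By Sion's minimax theorem \cite{Sion}, it suffices to show $\inf_{ZM=B}Q\le1$ for each fixed $(\mu,\pi)$. The infimum of $\|Z\circ Z\|_{(r)}$ is then at most $1$, and it is attained because this function is coercive.

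Suppose first that $\pi>0$, and consider the Euclidean norm $|u|_\pi^2=\sum_cu_c^2\pi_c^{-1/r}$. Since $1/p=1/2+1/(2r)$, H\"older's inequality gives $\|u\|_p\le|u|_\pi$. Let $\Pi$ be the projection onto the range of $M$ that is orthogonal for this norm, and put $Z=BM^+\Pi$. Then $ZM=B$, because $\ker M\subseteq\ker B$. Also
\[
\|Zu\|_p\le\|\Pi u\|_p\le|\Pi u|_\pi\le|u|_\pi .
\]
For any signs $\sigma_i$ the vector $(\sigma_i\mu_i^{1/q})_i$ has $\ell_q$ norm $1$. So the functional $u\mapsto\sum_i\sigma_i\mu_i^{1/q}\ip{z_i}{u}$ has norm at most $1$ with respect to $|\cdot|_\pi$, which means
\[
\sum_c\pi_c^{1/r}\Big(\sum_i\sigma_i\mu_i^{1/q}z_{ic}\Big)^2\le1 .
\]
Averaging over the signs gives $Q\le1$.

For a general $\pi$ and any $\zeta>0$, there is a positive probability vector $\pi'$ with $\pi\le(1+\zeta)\pi'$. Hence $\inf_ZQ\le(1+\zeta)^{1/r}$, and we let $\zeta\to0$.

Replacing rows of $Z$ by zero does not increase $\|Z\circ Z\|_{(r)}$. Finally, $\|z_i\|_q^2=\|z_i\circ z_i\|_{q/2}\le\|Z\circ Z\|_{(r)}$.
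\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Take $w$ from Lemma~\ref{lem:mix}. Since $w_is_i\le1$, we have $\kappa S=\E\sum_iw_is_i\le m$.

Now let $p<2$ and $\|\cdot\|_\diamond=\|\cdot\|_p$. For each value of $w$, apply Lemma~\ref{lem:ext} to $B=\diag(w)^{1/p}A$ and call the result $Z^w$. Define
\[
\phi_i=\Pr(w_i>0),\qquad \tau_i=\kappa^{-2/p}\phi_i,\qquad z_i=\kappa^{-1}\E\big[w_i^{1/q}z_i^w\big].
\]
Then $M^Tz_i=\kappa^{-1}\E[w_i]a_i=a_i$ and $\sum_i\tau_i\le\kappa^{-2/p}m$. It remains to check that $\tau$ dominates $Z$. Recall that $z_i^w=0$ when $w_i=0$. H\"older's inequality gives $\|z_i\|_q\le\kappa^{-1}\kappa^{1/q}\phi_i^{1/p}$, so $\|z_i\|_q^p\le\phi_i/\kappa\le\tau_i$. This is (D1).

For $\nu\ge0$ put $h^w=(Z^w\circ Z^w)\nu$. By the inequalities of Cauchy--Schwarz and H\"older,
\[
\sum_cz_{ic}^2\nu_c\le\kappa^{-2}\phi_i\,\E\big[w_i^{2/q}h_i^w\big]
\le\kappa^{-2+2/q}\phi_i\big(\E(h_i^w)^r\big)^{1/r}
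=\tau_i\big(\E(h_i^w)^r\big)^{1/r}.
\]
Therefore $\|\diag(\tau)^{-1}(Z\circ Z)\nu\|_r^r\le\E\|h^w\|_r^r\le\|\nu\|_r^r$, which is (D2).
\end{proof}

\section{A Sampling Theorem and the Modified Lasso}\label{sec:lasso}
We bound $\mathcal R$ by describing each query through a descent. The descent is used only in the analysis. Fix the sample $Y$ and put $\gamma_j=2^{-j}$. Start from a differentiable function $\Phi$ such that
\begin{equation}\label{eq:pot}
\Phi(0)=0,\qquad \Phi(\theta)-\ip{\theta}{u}\ge-1\quad\text{for all $\theta$ and all }u\in K.
\end{equation}
Given $u\in K$, set $\theta=0$ and run phases $j=1,2,\dots$, writing down a word as follows.
\begin{enumerate}
\item At each moment of phase $j$, every row $l$ has a step size $\eta_l>0$ such that, for both signs,
\begin{equation}\label{eq:step}
\Phi(\theta\pm\eta_ly_l)\le\Phi(\theta)\pm\eta_l\ip{\nabla\Phi(\theta)}{y_l}+\gamma_j .
\end{equation}
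\item If $\pm\ip{y_l}{u-\nabla\Phi(\theta)}>2\gamma_j/\eta_l$ for some row and some sign, take the first such pair. Replace $\theta$ by $\theta\pm\eta_ly_l$, write the letter $(l,\pm)$, and repeat.
\item Otherwise write a separator and end the phase. Record $\theta_j=\theta$, $\hat u_j=\nabla\Phi(\theta)$ and $e_{j,l}=4\gamma_j/\eta_l$, so that $|\ip{y_l}{u-\hat u_j}|\le e_{j,l}/2$. We may now add to $\Phi$ a nonnegative differentiable function that vanishes at $\theta_j$.
\end{enumerate}
A \emph{descent rule} specifies the initial $\Phi$, the step sizes and the added functions. They may depend on $u$ only through the word written so far.

The quantity $\Phi(\theta)-\ip{\theta}{u}$ starts at $0$, never increases, and stays at least $-1$. By \eqref{eq:step}, each move in phase $j$ lowers it by at least $\gamma_j$. So every phase ends, and the numbers $n_j$ of moves satisfy $\sum_j\gamma_jn_j\le1$. If $\omega_j$ is the word written by the end of phase $j$, then
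\begin{equation}\label{eq:budget}
\sum_{j\ge1}\gamma_j|\omega_j|=2\sum_{j\ge1}\gamma_j(n_j+1)\le4 .
\end{equation}
Let $\chi_p(\eps)=\log(1/\eps)$ for $p\le2$ and $\chi_p(\eps)=\eps^{2-p}$ for $p>2$.

\begin{theorem}\label{th:chain}
Let $p>1$, let $U>0$ be a number, and let $V\ge0$ be a function of the sample. Suppose that every sample has a descent rule with the following property. For each $u\in K$, writing $t_l=|\ip{y_l}{u}|$, there are numbers $h_l\ge0$ such that for all $j$ and $l$
\[
t_l^p\le U,\qquad
e_{j,l}\le\max\{(U\gamma_j)^{1/p},(h_l\gamma_j)^{1/2}\},\qquad
\sum_lt_l^{2p-2}h_l\le(1+\Delta)V .
\]
If $C(U+\E V)\chi_p(\eps)\log(2m)\le\eps^2$, then $\E\Delta\le\eps$.
\end{theorem}
\begin{proof}
Fix the sample and $0<\zeta\le1/2$. Put $R=1+\Delta$, so that $\sum_lt_l^p\le R$. For $u\in K$ let $v_{0,l}=0$, $e_{0,l}=U^{1/p}$ and
\[
v_{j,l}=\max\{v_{j-1,l},\ |\ip{y_l}{\hat u_j}|-e_{j,l}/2\}.
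\]
Then $v_{j,l}\le t_l\le v_{j,l}+e_{j,l}$ for all $j\ge0$. Let $j_l$ be the first $j$ with $e_{j,l}\le\zeta v_{j,l}$. It is finite when $t_l>0$, because $e_{j,l}\to0$. For $j\ge1$ define $g_j\in\R^m$ by
\[
g_{j,l}=(v_{j,l}^p-v_{j-1,l}^p)\,\mathbf 1[j\le j_l].
\]
The vector $g_j$ is determined by the word $\omega_j$, and
\begin{equation}\label{eq:rem}
0\le t_l^p-\sum_jg_{j,l}\le p\zeta t_l^p .
\end{equation}

We next bound the $g_j$. Rows with $t_l=0$ contribute nothing. If $j\le j_l$, then $e_{j-1,l}>\zeta v_{j-1,l}$, and so $e_{j-1,l}\ge\zeta t_l/2$. Hence
\[
g_{j,l}^2\le p^2t_l^{2p-2}\psi_l(e_{j-1,l}),\qquad\text{where }\psi_l(e)=\min\{t_l,e\}^2\,\mathbf 1[e\ge\zeta t_l/2].
\]
For $a>0$ and $s\in\{p,2\}$, the numbers $\xi_j=(a\gamma_j)^{1/s}/t_l$ form a geometric sequence. Therefore
\[
\sum_{j\ge0}\frac{\psi_l((a\gamma_j)^{1/s})}{\gamma_j}
=a\,t_l^{2-s}\sum_{j:\ \xi_j\ge\zeta/2}\min\{\xi_j^{-s},\xi_j^{2-s}\}
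\le Ca\,t_l^{2-s}\chi_s(\zeta).
\]
The function $\psi_l$ is nondecreasing, and $\chi_2\le C\chi_p$. Applying this estimate with $(a,s)=(U,p)$ and $(a,s)=(h_l,2)$ gives
\begin{equation}\label{eq:energy}
\sum_{j\ge1}\|g_j\|_2^2/\gamma_j\le C\chi_p(\zeta)R(U+V).
\end{equation}

Let $\Gamma$ be the supremum of $|\ip{\sigma}{g_j}|/(\sqrt{|\omega_j|}\,\|g_j\|_2)$ over all $u$ and $j$. There are at most $(2m+1)^\ell$ words of length $\ell$. Hoeffding's inequality gives
\[
\Pr\nolimits_\sigma(\Gamma>x)\le2\sum_{\ell\ge1}(2m+1)^\ell e^{-\ell x^2/2},
\]
and so $\E_\sigma\Gamma\le C\sqrt{\log(2m)}$. By Cauchy--Schwarz and \eqref{eq:budget},
\[
\sum_j|\ip{\sigma}{g_j}|\le2\Gamma\Big(\sum_j\|g_j\|_2^2/\gamma_j\Big)^{1/2}.
\]
With \eqref{eq:rem} and \eqref{eq:energy} we obtain $\mathcal R\le p\zeta R+C\sqrt{R(U+V)\chi_p(\zeta)\log(2m)}$.

Choose $\zeta=\eps/(8p)$ and take expectations over the sample. Symmetrization, Cauchy--Schwarz and the hypothesis give $\E\Delta\le\frac\eps2(1+\E\Delta)$. As $\E\Delta$ is finite, it is at most $\eps$.
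\end{proof}

The modified lasso of \cite{CDS} has the objective $\|Ax-b\|_2^2+\lambda\|x\|_1^2$. In the next corollary, $s_i$, $S$ and $f$ refer to this objective.

\begin{corollary}\label{cor:lasso}
For the modified lasso, sampling
\[
O\Big(\frac{S+1}{\eps^2}\,\log\frac1\eps\,\log(2d)\,\log\frac{(S+2)\log(2d)}{\eps}\Big)
\]
rows with scores $s_i+f_i^2+1/n$ gives an $\eps$-coreset with probability at least $0.99$. For every $A$ and $\lambda$ there is a response for which every $\eps$-coreset has at least $\kappa S$ rows.
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{th:lower}. For the upper bound, take $Z$ from \eqref{eq:HB} and $Z',K$ from Lemma~\ref{lem:red}. Split a vector $u\in\R^{n+d+1}$ into its $d$ regularizer coordinates $u''$ and the remaining coordinates $u'$. The set $K$ lies in the unit ball of the norm $(\|u'\|_2^2+\|u''\|_1^2)^{1/2}$. The dual norm is $\|v\|_*=(\|v'\|_2^2+\|v''\|_\infty^2)^{1/2}$, and $\|y_l\|_*^2\le1/k$.

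Put $a=2+\log d$ and $\Phi(\theta)=\frac12\|\theta'\|_2^2+\frac12\|\theta''\|_a^2$. Since $\Phi(\theta)\ge\frac12\|\theta\|_*^2$, condition \eqref{eq:pot} holds. The first-order Taylor remainder of $\frac12\|\cdot\|_a^2$ at an increment $v''$ is at most $\frac{a-1}2\|v''\|_a^2$ \cite{BCL}, and $\|v''\|_a\le3\|v''\|_\infty$. So the remainder of $\Phi$ is at most $C\log(2d)\|v\|_*^2$, and \eqref{eq:step} holds with $\eta_l^2=\gamma_jk/(C\log(2d))$.

Theorem~\ref{th:chain} now applies with $U=C\log(2d)/k$ and $h_l=V=0$. We conclude by \eqref{eq:conc} and Lemma~\ref{lem:red}, after dividing $\eps$ by a constant.
\end{proof}

\section{$\ell_p$ Regression with $\ell_p$ Regularization}\label{sec:lp}
We return to the objective \eqref{eq:obj}. Recall the function $\Lambda$ from \eqref{eq:Lambda}.

\begin{theorem}\label{th:upper}
Let $1\le p<\infty$ and let $\tau$ be admissible. Let the scores $\tilde\tau_i\ge\tau_i+|f_i|^p$ have sum $T\ge1$. Sampling
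\[
m\ge CT\eps^{-2}\big(\Lambda(T)+\log(1/\delta)\big)
\]
rows with scores $\tilde\tau$ gives an $\eps$-coreset for \eqref{eq:obj} with probability at least $1-\delta$.
\end{theorem}

An optimal $\tau$ and $\tilde\tau_i=\tau_i+|f_i|^p+1/n$ give $T\le D+2$. Together with Theorem~\ref{th:lower}, this proves \eqref{eq:main}. The theorem rests on the following estimate.

\begin{proposition}\label{prop:sample}
Suppose that $\tau$ $p$-dominates $Z$, and sample $m$ rows with scores $\tau$. Let $X$ be a subspace of dimension $d'\ge1$ and $K=\{u\in X:\|u\|_p\le1,\ \|Zu\|_p\le1\}$. Then $\E\Delta\le\eps$ in each of the following cases:
\begin{enumerate}
\item[(a)] $p>1$ and $k\ge C\eps^{-2}\chi_p(\eps)\log(2m)$;
\item[(b)] $p>2$ and $k\ge C\eps^{-2}(d')^{1-2/p}\log(2md')$;
\item[(c)] $p=1$ and $k\ge C\eps^{-2}\log(3d')$.
\end{enumerate}
\end{proposition}

In all cases (D1) gives $\|y_l\|_q\le k^{-1/p}$, so $|\ip{y_l}{u}|^p\le1/k$ on $K$. For $1<p<2$ we must also show that (D2) survives sampling. This turns out to be an instance of the same problem with the larger exponent $r$.

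\begin{lemma}\label{lem:square}
Let $1<p<2$. If $\tau$ $p$-dominates $Z$, then $\tau$ $r$-dominates $H=\diag(\tau)^{-1}(Z\circ Z)$.
\end{lemma}
\begin{proof}
The rows of $H$ satisfy $\|H_i\|_{q/2}^r=(\|z_i\|_q^2/\tau_i)^r\le\tau_i$, which is (D1) for the exponent $r$. Suppose $r<2$ and put $r'=r/(2-r)$. For $\nu\ge0$ let $\mu=\nu^{1/(2-r)}$. H\"older's inequality with exponents $1/(2-r)$ and $1/(r-1)$ gives
\[
\sum_cH_{ic}^2\nu_c=\sum_c(H_{ic}\mu_c)^{2-r}H_{ic}^r
\le(H\mu)_i^{2-r}\|H_i\|_{q/2}^r\le\tau_i(H\mu)_i^{2-r}.
\]
Since $\|H\|_{(r)}\le1$, we get $\|\diag(\tau)^{-1}(H\circ H)\nu\|_{r'}^{r'}\le\|H\mu\|_r^r\le\|\mu\|_r^r=\|\nu\|_{r'}^{r'}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sample}(a)]
We use induction on $\lceil\log_2q\rceil$. The initial potential is $\Phi(\theta)=\|\theta\|_q^q/q$, which satisfies \eqref{eq:pot} by Young's inequality.

\medskip\noindent\textbf{Case 1: $q\le2$.} The derivative of $|x|^q/q$ is H\"older continuous of order $q-1$. So the Taylor remainder of $\Phi$ at an increment $v$ is at most $C\|v\|_q^q$. Take $\eta_l=C^{-1}\gamma_j^{1/q}k^{1/p}$ and never change $\Phi$. Then $e_{j,l}\le C(\gamma_j/k)^{1/p}$, and Theorem~\ref{th:chain} applies with $U=C/k$ and $h_l=V=0$.

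\medskip\noindent\textbf{Case 2: $q>2$.} Take $H$ from Lemma~\ref{lem:square}. With the same sampled indices and the exponent $r$, its sampled matrix has rows
\[
(k\tau_{i_l})^{-1/r}H_{i_l}=k\,y_l\circ y_l .
\]
The conjugate of $r$ is $q/2$, so the induction hypothesis applies to $H$. Use it with accuracy $1/2$ and with $X$ the whole space. Since $\|H\|_{(r)}\le1$, the corresponding set $K$ is the whole unit ball of $\ell_r$. Thus $\E\|k\,Y\circ Y\|_{(r)}^r\le3/2$, and
\begin{equation}\label{eq:V}
\E\|Y\circ Y\|_{(r)}\le2/k .
\end{equation}

We now give the descent rule. The curvature of $\|\theta\|_q^q$ varies with $\theta$, while Theorem~\ref{th:chain} needs one vector $h$ for all phases. We therefore make the potential control the running maxima $\mu_{j,c}=\max_{1\le i\le j}|\theta_{i,c}|$, where $\mu_{0,c}=0$. In phase $j$ use
\[
\Phi_j(\theta)=\frac1q\|\theta\|_q^q+\sum_{1\le i<j}\sum_c\big(\mu_{i,c}^{q-2}-\mu_{i-1,c}^{q-2}\big)(\theta_c-\theta_{i,c})^2 .
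\]
The difference $\Phi_{j+1}-\Phi_j$ is nonnegative and vanishes at $\theta_j$, as required. Put $\nu_c=\max\{|\theta_c|,\mu_{j-1,c}\}^{q-2}$. The coefficients of the quadratic terms telescope, so the Taylor remainder of $\Phi_j$ at $\theta$ is at most $C\sum_c(\nu_cv_c^2+|v_c|^q)$. Hence \eqref{eq:step} holds with
\[
\eta_l=C^{-1}\min\Big\{\gamma_j^{1/q}k^{1/p},\ \gamma_j^{1/2}\Big(\sum_cy_{lc}^2\nu_c\Big)^{-1/2}\Big\}.
\]
At the end of phase $j$ we have $\nu=\mu_j^{q-2}$, and so
\begin{equation}\label{eq:err}
e_{j,l}\le C\max\Big\{(\gamma_j/k)^{1/p},\ \Big(\gamma_j\sum_cy_{lc}^2\mu_{j,c}^{q-2}\Big)^{1/2}\Big\}.
\end{equation}

We claim that $\|\mu_j\|_q\le C$ for all $j$. The descent guarantees
\[
\tfrac1q\|\theta_j\|_q^q\le\Phi_{j+1}(\theta_j)\le\ip{\theta_j}{u}\le\|\theta_j\|_q .
\]
Thus $\|\theta_j\|_q\le q^{1/(q-1)}\le2$ and $\Phi_{j+1}(\theta_j)\le2$. It suffices to show that coordinate $c$ contributes at least $\mu_{j,c}^q/C$ to $\Phi_{j+1}(\theta_j)$. If $|\theta_{j,c}|\ge\mu_{j,c}/4$, the term $|\theta_{j,c}|^q/q$ does so. Otherwise consider the indices $i\le j$ with $\mu_{i,c}>\mu_{i-1,c}$ and $\mu_{i,c}\ge\mu_{j,c}/2$. For each of them $|\theta_{i,c}|=\mu_{i,c}$, so $|\theta_{j,c}-\theta_{i,c}|\ge\mu_{j,c}/4$. Their coefficients add up to at least $(1-2^{2-q})\mu_{j,c}^{q-2}$. This proves the claim.

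Let $\mu=\lim_j\mu_j$ and $h=C(Y\circ Y)\mu^{q-2}$. By \eqref{eq:err}, the errors satisfy the bound required in Theorem~\ref{th:chain}, with $U=C/k$. Since $(q-2)r=q$, the claim gives $\|h\|_r\le C\|Y\circ Y\|_{(r)}=:V$. Since $(2p-2)q/2=p$, H\"older's inequality gives
\[
\sum_lt_l^{2p-2}h_l\le\Big(\sum_lt_l^p\Big)^{2/q}\|h\|_r\le(1+\Delta)V .
\]
By \eqref{eq:V} we have $U+\E V\le C/k$, and Theorem~\ref{th:chain} completes the induction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sample}(b)]
Use the descent of Case 1, with $U=C/k$. The word $\omega_j$ determines $Yu$ to within $(U\gamma_j)^{1/p}$ in $\ell_\infty$, and $|\omega_j|\le4/\gamma_j$ by \eqref{eq:budget}. Combine this with the volumetric bound in dimension $d'$. For $0<\xi\le1$, the logarithm of the $\ell_\infty$ covering number of $YK$ at radius $\xi U^{1/p}$ is at most
\[
N(\xi)=C\min\{\xi^{-p}\log(2m),\ d'\log(3/\xi)\}.
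\]
For $u,u'\in K$ the mean value theorem gives
\[
\big\||Yu|^p-|Yu'|^p\big\|_2\le p\sqrt{2(1+\Delta)}\;U^{1/2-1/p}\|Yu-Yu'\|_\infty .
\]
Dudley's entropy bound \cite{LT} therefore gives $\mathcal R\le C\sqrt{(1+\Delta)U}\int_0^1\sqrt{N(\xi)}\,d\xi$. Splitting the integral at $\xi=(d')^{-1/p}$ bounds it by $C(d')^{1/2-1/p}\sqrt{\log(2md')}$. As before, $\E\Delta\le\frac\eps2(1+\E\Delta)$.
\end{proof}

Part (c) is proved in Section~\ref{sec:rlad}.

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $\tau$ dominate $Z$, where $ZM=A$. We check that $2^p\tilde\tau$ dominates $Z'=[Z\ f]$. Condition (D1) follows from $(\|z_i\|_q+|f_i|)^p\le2^{p-1}\tilde\tau_i$. For $p<2$, the last column of $\diag(\tilde\tau)^{-1}(Z'\circ Z')$ has entries at most $|f_i|^{2-p}$, so its $\ell_r$ norm is at most $1$. The other columns form a matrix of norm at most $1$. The whole matrix has norm at most $2\le2^p$, which gives (D2).

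Multiplying the scores by $2^p$ changes neither the sampling distribution nor the weights. Apply Proposition~\ref{prop:sample} to $Z'$ with $X=\operatorname{range}M\times\R$, $k=m/(2^pT)$ and accuracy $\eps/C$. Use (c) if $p=1$, use (b) if $p>2$ and $d\le\eps^{-p}$, and use (a) otherwise. For $p>1$, the logarithms in (a) and (b) are $O(\log(T/\eps))$ at $m=\lceil CT\eps^{-2}\Lambda(T)\rceil$. So the conditions on $k$ hold there if $C$ is large enough, and they persist for larger $m$. Inequality \eqref{eq:conc} and Lemma~\ref{lem:red} finish the proof.
\end{proof}

\subsection{Regularized Least Absolute Deviation}\label{sec:rlad}
For $p=1$ the convex program reads
\[
D=\min\Big\{\sum_i\tau_i:\ ZM=A,\quad |z_{ic}|\le\tau_i\ \text{ for all }i,c,\quad \sum_i\frac{z_{ic}^2}{\tau_i}\le1\ \text{ for all }c\Big\}.
\]
The optimal coreset size lies between $D/9$ and $O((D+1)\eps^{-2}\log(2d))$.

\begin{proof}[Proof of Proposition~\ref{prop:sample}(c)]
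Put $G=\sum_l\sigma_ly_l$. Symmetrization and the contraction principle \cite[Theorem 4.12]{LT} give $\E\Delta\le4\E\sup_{u\in K}|\ip{G}{u}|$. Each $G_c$ is a sum of independent centered variables. They are bounded by $1/k$ by (D1), and their total variance is at most $1/k$ by (D2). Hence $\E e^{s|G_c|}\le2e^{s^2/k}$ for $0<s\le k$.

Take an Auerbach basis $u^1,\dots,u^{d'}$ of $(X,\|\cdot\|_1)$, that is, a basis of unit vectors whose coordinate functionals have norm $1$. Put $\pi_c=\sum_j|u^j_c|$. Then $\sum_c\pi_c=d'$, and $|u_c|\le\pi_c$ for $u\in K$. Since $\|u\|_1\le1$, convexity gives
\[
e^{s|\ip{G}{u}|}\le1+\sum_c|u_c|e^{s|G_c|}\le1+\sum_c\pi_ce^{s|G_c|}.
\]
By Jensen's inequality, $\E\sup_{u\in K}|\ip{G}{u}|\le\log(3d')/s+s/k$. The choice $s=\sqrt{k\log(3d')}\le k$ gives $\E\Delta\le8\sqrt{\log(3d')/k}$.
\end{proof}

\subsection{Coresets for Several Responses}
\begin{corollary}
Let $B\in\R^{n\times J}$ and $T=D+J+1$. The objective $\|AX-B\|_p^p+\lambda\|X\|_p^p$, with entrywise norms and $X\in\R^{d\times J}$, has an $\eps$-coreset of size at most $CT\eps^{-2}(\Lambda(T)+\log(2J))$.
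\end{corollary}
\begin{proof}
Let $f^1,\dots,f^J$ be the normalized residuals of the columns of $B$, and let $\tau$ be optimal. Sample with scores $\tau_i+\sum_j|f^j_i|^p+1/n$. Apply Theorem~\ref{th:upper} to each column with $\delta=0.01/J$, and add the $J$ inequalities.
\end{proof}
For $p=1$ the bound of \cite{CDS} is proportional to $S_0dJ$, whereas here $J$ enters additively. When $J$ is large, the unregularized bound of \cite{WYb}, which does not depend on $J$, can be smaller.

\section{Examples}\label{sec:examples}
Let $W$ be a Hadamard matrix of order $n_0$, a power of two. Unless stated otherwise, $\lambda=1$. For a block diagonal matrix $A$, admissible scores of the blocks are together admissible, because the operator norm of a block diagonal matrix is the largest norm of a block.

\paragraph{The familiar parameters can be too large.}
Let $p<2$, and let $A$ be block diagonal with $J$ blocks $W/n_0$, so that $d=Jn_0$. Proposition~\ref{prop:compare}(b), applied to each block, gives $D\le J$. Taking a row of $W$ as the query gives $s_i\ge1/(1+n_0)$, so $S\ge J/2$. Substitution in the definition shows that each data row has Lewis weight $1/(1+n_0^{p/2})$ in $M$, and each regularizer row has the complementary weight. For $p=1$ and $J=n_0=\sqrt d$ we obtain the following orders of magnitude.
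\begin{center}
\begin{tabular}{ccccc}
\hline
$Sd$ & $d$ & $S^2$ & $\sum_{i\le n}\rho_i$ & $D$\\
\hline
$d^{3/2}$ & $d$ & $d$ & $d^{3/4}$ & $d^{1/2}$\\
\hline
\end{tabular}
\end{center}
For the modified lasso take $A=W/\sqrt d$ with $n_0=d$. Its total sensitivity is at most $\sum_i\|a_i\|_\infty^2=1$, while the ridge statistical dimension is $d/2$.

\paragraph{The total sensitivity can be too small.}
Let $p<2$ and $\lambda=0$, and let the rows of $A$ be all $2^d$ sign vectors. Khintchine's inequality gives $S\le Cd^{p/2}$, but every coreset for $b=0$ has at least $d$ rows. So (D2) cannot be dropped.

\paragraph{The factor $\log d$ is necessary for $p=1$.}
Let the rows of $A$ be all sign vectors divided by $2^d$, and let $b=0$. Then $D\le1$ by Proposition~\ref{prop:compare}(b). On any set of fewer than $\log_2d$ rows, two columns agree. The difference of the two corresponding unit vectors has weighted loss $0$, true loss $1$ and objective value $3$. So every $\eps$-coreset with $\eps<1/3$ has at least $\log_2d$ rows.

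\paragraph{The power of $\eps$ is optimal.}
Let $s=\max\{2,p\}$.
\begin{proposition}
For every $p\ge1$, every integer $J\ge1$ and every $\eps\le1/4$, there is a matrix with $D\le2^pJ$ such that every $\eps$-coreset for $b=0$ has at least $J\eps^{-s}/C$ rows.
\end{proposition}
\begin{proof}
Choose $n_0\ge2\eps^{-s}$. Let $G=I_{n_0}$ if $p\ge2$ and $G=n_0^{-1/q}W$ if $p<2$. The rows of $G$ have $\ell_q$ norm $1$. Also $\|G^{-1}v\|_p\le\|v\|_s$ for all $v$; for $p<2$ this follows from $\|x\|_p\le n_0^{1/p-1/2}\|x\|_2$. Let $A$ be block diagonal with $J$ blocks $n_0^{-1/p}[\mathbf 1\ G]$. In each block $\sum_i\|a_i\|_q^p=2^{p-1}$, so $D\le2^pJ$ by Proposition~\ref{prop:compare}.

Fix a block and use only queries supported on it. Let $I$ be the set of coreset rows in this block, and suppose that $|I|\le n_0/2$. The query $(1,0)$ shows that $\bar w=n_0^{-1}\sum_{i\in I}w_i\ge1-2\eps\ge1/2$. Take a set $I'$ of rows of the block, disjoint from $I$ and of the same size, and put $t=|I|^{-1/s}$.

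The queries $(1,tG^{-1}\mathbf 1_I)$ and $(1,tG^{-1}\mathbf 1_{I'})$ have the same true loss, and objective value at most $2^p+2$. Their weighted losses are $\bar w(1+t)^p$ and $\bar w$. Hence $t/2\le2\eps(2^p+2)$, that is, $|I|\ge\eps^{-s}/C$. The same bound holds trivially if $|I|>n_0/2$. Sum over the blocks.
\end{proof}

\section{Conclusion and Discussion}\label{sec:conclusion}
At fixed accuracy, the $\ell_p$ statistical dimension determines the size of coresets for \eqref{eq:obj} to within one logarithm, for every matrix and every regularization parameter. The proofs of \eqref{eq:main} use nothing about the lower block of $M$. They apply equally to penalties $\lambda\|Lx\|_p^p$ with an arbitrary matrix $L$, such as total variation.

The lower bound concerns the worst response for the given matrix, and particular responses can be easier. For $A=I_d$, $\lambda=1/\eps$ and $b=0$ the empty set is an $\eps$-coreset, although $D\ge d/(1+\lambda)$.

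Two questions remain open. The first is whether $O(D+1)$ rows suffice at fixed accuracy when $1<p<2$. Independent sampling cannot achieve this, as the coupon collector example $A=I_d$, $\lambda=0$ shows, but the results of \cite{DKb} do achieve it when $D$ is comparable to $d$. The second concerns running time. The optimal scores come from a convex program with $O(n(n+d))$ variables and from an optimal residual, and we have not given a fast algorithm for them. Proposition~\ref{prop:compare} supplies simpler admissible scores, whose sum can be larger. It would be useful to approximate the optimal scores in nearly linear time.

\end{document}
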